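\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\mathop{}\!\mathrm d}
\newcommand{\emath}{\mathrm e}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\med}{\operatorname{med}}

\begin{document}
\title[The Order of Approximation from Random Points]{Iterated U-Statistics Determine the Order of Approximation from Random Points in Separable Reproducing Kernel Hilbert Spaces}
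\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\cH$ be a separable reproducing kernel Hilbert space with measurable kernel $K$, and let $\pi^n_x$ be the projection onto $\Span\{K_{x_i}\}_{i=1}^n$, for independent points $x_i$ with law $P$. We bound $\|f-\pi^n_xf\|$ from above and from below, for each $f\in\cH$, with no further assumption on $K$, $P$ or $f$. The bounds are deterministic Hilbertian seminorms $[f]_{m,k}$, obtained by iterating the mean square error of U-statistics of order $k$ in $m$ points. For $k=1$, the first step of the iteration is the bound of Ayd\i n and Gheondea.

With probability at least $0.99$, the error is at most $(1+\eps)[f]_{m,k}$ if $n\geq C_\eps m\log(2m)$, and at least $(1-\eps)[f]_{m,k}$ if $m\geq C_\eps k^4n^{1+1/k}$. Neither the logarithm nor the exponent $1+1/k$ can be improved. It follows that the almost certain polynomial order of convergence of $\pi^n_xf$ is the supremum over $k$ of the orders of decay of $[f]_{m,k}$, and that $k=1$ already decides whether this order is positive. It also follows that $O_\eps(n\log^5n)$ points, forming $O_\eps(\log n)$ independent blocks that are only $O(\log n)$-wise independent, attain with high probability the median error of $n$ independent points, up to the factor $1+\eps$, for all $f$ at once. Examples include an additive Sobolev kernel for which the order is determined by pairs of points and not by single points.
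\end{abstract}
\maketitle

\section{Introduction}

Kernel interpolation, noise-free Gaussian process regression and optimally weighted quadrature rest on the same operation in a reproducing kernel Hilbert space (RKHS) $\cH$: the orthogonal projection $\pi^n_x$ onto $\Span\{K_{x_i}\}_{i=1}^n$. The number $\|f-\pi^n_xf\|$ is the interpolation error of $f$. It is also the least worst-case error with which the functional $\langle\cdot,f\rangle$ can be recovered, on the unit ball, from values at $x_1,\dots,x_n$. When the points are drawn independently from a probability measure $P$, one would like to read off from $K$, $P$ and $f$ how fast this number decreases.

Let us first recall what is known. A.D.~Ayd\i n and A.~Gheondea \cite[Theorem~3.5]{AG} compared $\pi^n_xf$ with the Monte Carlo sum $\frac1n\sum_i\lambda(x_i)K_{x_i}$. Writing $L_{P,K}\lambda=\int\lambda(x)K_x\de P(x)$, their calculation gives
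\begin{equation}\label{e:AG}
\EE\|f-\pi^n_xf\|^2\leq\|f-L_{P,K}\lambda\|^2+\frac1n\Bigl(\int|\lambda(x)|^2K(x,x)\de P(x)-\|L_{P,K}\lambda\|^2\Bigr).
\end{equation}
They deduced almost certain convergence when $L_{P,K}$ has dense range. The bound holds in every separable RKHS with a measurable kernel, but it can be far from the true error.

Better upper bounds follow from the spectrum of the kernel when the sampling density is adapted to it, see F.~Bach \cite{Bach}, D.~Krieg and M.~Ullrich \cite{KU}, and the survey of M.~Sonnleitner and M.~Ullrich \cite{SU}. Two-sided estimates of worst-case errors are known in special settings, such as Gaussian information \cite{HKNPU} and Sobolev spaces \cite{KS}. For individual functions, T.~Wenzel \cite{W1,W2} proved inverse theorems for Sobolev kernels and quasi-uniform points. Deterministic approximations of random projections and of regression errors were obtained in \cite{DLLM,CM,MS}, under concentration hypotheses on the feature vectors. We know of no earlier two-sided estimate that applies to an arbitrary function, kernel and distribution.

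In this article we obtain such an estimate by changing \eqref{e:AG} in two ways. We allow the coefficients of the Monte Carlo sum to depend on $k$ points at a time, so that the sum becomes a U-statistic $U$ of order $k$ in $m$ points. We also take into account that the fluctuation $U-\EE U$ belongs to $\cH$ and can be approximated in its turn. Thus we measure it by the very quantity that is being defined, which leads to the equation
\begin{equation}\label{e:fixed}
[f]_{m,k}^2=\inf_U\bigl\{\|f-\EE U\|^2+\EE\,[U-\EE U]_{m,k}^2\bigr\}.
\end{equation}
We take its largest solution among Hilbertian seminorms. The equation involves only integrals over $X^k$, where $X$ is the base space, and $m$ enters only through scalar coefficients.

Assuming only that $\cH$ is separable and $K$ is measurable, we prove in Theorems~\ref{t:upper} and~\ref{t:lower} that, for $f\in\cH$ and $0<\eps\leq1$, each of the inequalities
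\begin{align}
\|f-\pi^n_xf\|&\leq(1+\eps)[f]_{m,k}&&\text{if }n\geq C_\eps m\log(2m),\label{e:up}\\
\|f-\pi^n_xf\|&\geq(1-\eps)[f]_{m,k}&&\text{if }m\geq C_\eps k^4n^{1+1/k}\label{e:low}
\end{align}
holds with probability at least $0.99$. The main result is the converse inequality \eqref{e:low}. Although the projection uses all $n$ points jointly, through a Gram matrix that can be arbitrarily ill conditioned, its accuracy is accounted for by groups of $k$ points. For $k$ of order $\log n$, the two inequalities locate the sample size needed for a given accuracy within a factor $O_\eps(\log^5n)$, however small that accuracy is.

Under the same assumptions, Theorem~\ref{t:order} identifies the almost certain polynomial order of convergence for each $f\in\cH$. Theorem~\ref{t:sim} is a consequence whose statement does not involve the seminorms: with moderate oversampling, points with limited independence do for all functions at once what independent points do for each function separately.

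Several of our ingredients have a history. Applying a Monte Carlo method to its own residual goes back to J.H.~Halton \cite{Hal}. For $k=1$, equation \eqref{e:fixed} is essentially a regularized form of the fixed point equation of D.E.~Tyler \cite{Tyl} and of the normalization of J.~Forster \cite{For}. In that case \eqref{e:up} is close to standard leverage score arguments, cf.\ \cite{Bach,CLM}. Higher order U-statistics are used to improve rates of estimation by J.~Robins et al.\ \cite{Rob}, and estimators of low degree serve as a model of efficient computation in \cite{SW}. Near orthogonality of randomly selected, weakly correlated vectors is a theme of J.~Bourgain and L.~Tzafriri \cite{BT} and of J.A.~Tropp \cite{Tr08}, and sampling with limited independence was used for spectral sparsification in \cite{DMVZ}. The theorem of J.~Park and H.T.~Pham \cite{PP} locates the threshold of any increasing family of subsets of a finite set within a logarithm. It does so by optimizing over covers of the minimal members of the family, which in our problem can have $n$ elements. What is new here is the hierarchy \eqref{e:fixed}, and the proof that it controls the strongly correlated groups of sample points.

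Our results compare sample sizes, and do not give the constant in the error at a given $n$. For $k\geq2$ the seminorms have no closed form in general, although they can be estimated from \eqref{e:fixed}. Section~\ref{s:ex} treats translation invariant kernels at level $k=1$, an additive Sobolev kernel for which level $k=2$ gives the exact order, and examples showing that the logarithm in \eqref{e:up} and the exponent in \eqref{e:low} are optimal.

\section{Notation and Preliminary Results}

\subsection{Kernels and Quadratic Forms}
Throughout, $(X,\Sigma,P)$ is a probability space and $\cH$ is a separable real or complex RKHS on $X$, with norm $\|\cdot\|$ and measurable kernel $K$. We put $K_x=K(\cdot,x)$. The map $x\mapsto K_x$ is weakly, hence strongly, measurable. Integrals of $\cH$-valued functions are Bochner integrals, and expectations of operators are taken weakly. Projections onto spans of finitely many measurable vectors are measurable, by the Gram--Schmidt procedure.

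Unless stated otherwise, $x_1,x_2,\dots$ are independent with law $P$. We write $\NN_n=\{1,\dots,n\}$ and $x_I=(x_i)_{i\in I}$. The identity operator is denoted by $1$ and the Hilbert--Schmidt norm by $\|\cdot\|_2$.

By a \emph{form} we mean a function $q(f)=\langle Af,f\rangle$, where $A$ is a bounded positive operator on $\cH$. Equivalently, $q$ is the square of a continuous seminorm that satisfies the parallelogram law. A decreasing limit of forms is a form.

\subsection{U-Statistics of RKHS-Valued Functions}
Let $1\leq k\leq m$, and let $\Lambda\colon X^k\to\cH$ be measurable, symmetric and square integrable. Put
\[
U_\Lambda=\binom mk^{-1}\sum_{I\subseteq\NN_m,\ |I|=k}\Lambda(x_I),\qquad
\bar\Lambda=\EE\Lambda,\qquad V_q(\Lambda)=\EE\,q(U_\Lambda-\bar\Lambda).
\]
Let $\Lambda_r(x_1,\dots,x_r)$ be the integral of $\Lambda$ over its last $k-r$ variables, and let $\theta_r$ be the probability that two independent uniform $k$-subsets of $\NN_m$ have exactly $r$ common elements. Expanding the square and conditioning on the common variables gives the formula of W.~Hoeffding \cite{Hoe},
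\begin{equation}\label{e:hoeff}
\EE\,q(U_\Lambda)=\sum_{r=0}^k\theta_r\,\EE\,q(\Lambda_r).
\end{equation}
A uniform $k$-subset contains a given $r$-set with probability at most $(k/m)^r$. Hence
\begin{equation}\label{e:var}
V_q(\Lambda)\leq\sum_{r=1}^k\binom kr\Bigl(\frac km\Bigr)^r\EE\,q(\Lambda_r).
\end{equation}
The mean of $U_\Lambda$ and the number $V_q(\Lambda)$ are unchanged if $x_1,\dots,x_m$ are only $2k$-wise independent, that is, if every subfamily of at most $2k$ of them is independent.

\begin{definition}
A function $\Lambda$ as above is a \emph{$k$-point rule} if $\Lambda(x_1,\dots,x_k)$ belongs to $\Span\{K_{x_i}\}_{i=1}^k$ for all $x_1,\dots,x_k\in X$.
\end{definition}

For a rule, $U_\Lambda$ lies in $\Span\{K_{x_i}\}_{i=1}^m$. If $j\leq k$, averaging a $j$-point rule over the $j$-subsets of $\NN_k$ gives a $k$-point rule with the same U-statistic.

\subsection{A Matrix Inequality}
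We use the following case of the matrix Chernoff inequality \cite[Theorem~1.1]{Tr12}.

\begin{theorem}\label{t:chernoff}
Let $Z_1,\dots,Z_N$ be independent random selfadjoint operators on a Hilbert space of finite dimension $d$, with $0\leq Z_i\leq1$ and $\EE Z_i\leq\delta$, where $\delta>0$. Then $\|\sum_iZ_i\|\leq3\delta N$ with probability at least $1-d\,\emath^{-\delta N}$.
\end{theorem}

\section{Main Results}

\subsection{The Seminorms $[f]_{m,k}$}
Fix $1\leq k\leq m$. For a form $q$ define
\[
\Psi(q)(f)=\inf\bigl\{\|f-\bar\Lambda\|^2+V_q(\Lambda)\mid\Lambda\text{ is a $k$-point rule}\bigr\}.
\]
This is the square of a quotient of a Hilbertian seminorm on the pairs $(f,\Lambda)$, and the choice $\Lambda=0$ gives $\Psi(q)\leq\|\cdot\|^2$. Thus $\Psi(q)$ is a form. The map $\Psi$ preserves order. If $q_l\downarrow q$ then $\Psi(q_l)\downarrow\Psi(q)$, by dominated convergence and an exchange of two infima.

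\begin{definition}
Let $q_0=\|\cdot\|^2$ and $q_{l+1}=\Psi(q_l)$. This sequence decreases, and we put $[f]_{m,k}^2=\lim_lq_l(f)$.
\end{definition}

For $k=1$ the rules are the functions $\lambda(x)K_x$, and $q_1(f)$ is the infimum of the right hand side of \eqref{e:AG}, with $n=m$.

\begin{proposition}\label{p:fixed}
The form $[\,\cdot\,]_{m,k}^2$ is a fixed point of $\Psi$, and it dominates every form $q$ such that $q\leq\Psi(q)$. It is nonincreasing in $m$ and in $k$.
\end{proposition}

\begin{proof}
The first assertion follows from the continuity of $\Psi$ along decreasing sequences. If $q\leq\Psi(q)$ then $q\leq q_0$, and by induction $q\leq q_l$ for all $l$. Increasing $k$ enlarges the set of available U-statistics. A U-statistic in $m+1$ points is an average of $m+1$ copies of the U-statistic in $m$ points, so $V_q(\Lambda)$ does not increase with $m$. Hence $\Psi$, and with it each $q_l$, is nonincreasing in both parameters.
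\end{proof}

\subsection{Upper Probability Error Bounds}
An \emph{$(m,k,B)$-design} is a random family $y$ of $mB$ points, made of $B$ independent and identically distributed blocks. Each block consists of $m$ points with law $P$ that are $2k$-wise independent. An independent sample of size $mB$ is an example. We denote by $\pi_y$ the orthogonal projection onto the span of the corresponding functions $K_{y_i}$.

\begin{theorem}[Direct Theorem]\label{t:upper}
For each $0<\eps\leq1$ there is $C_\eps$, depending only on $\eps$, with the following property. Let $1\leq k\leq m$, $0<\eta<1$ and $B\geq C_\eps\log(2m/\eta)$, and let $y$ be an $(m,k,B)$-design. Then, with probability at least $1-\eta$,
\[
\|f-\pi_yf\|\leq(1+\eps)[f]_{m,k}\quad\text{for all }f\in\cH.
\]
\end{theorem}

\begin{proof}
We first replace the seminorm by a norm equivalent to $\|\cdot\|$. For $0<t\leq1$, iterate the map $q\mapsto\Psi(q)+t\|\cdot\|^2$, starting from $2\|\cdot\|^2$. The iterates decrease to a form $p=p_t$ such that
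\begin{equation}\label{e:pt}
p=\Psi(p)+t\|\cdot\|^2,\qquad t\|\cdot\|^2\leq p\leq2\|\cdot\|^2.
\end{equation}
As $t\downarrow0$, the forms $p_t$ decrease to a fixed point of $\Psi$, which is at most $[\,\cdot\,]_{m,k}^2$. The events
\[
\bigl\{\|f-\pi_yf\|\leq(1+\eps)p_t(f)^{1/2}\text{ for all }f\in\cH\bigr\}
\]
decrease as well. It is therefore enough to show that each of them has probability at least $1-\eta$.

Fix $t$ and write $\|\cdot\|_p=p^{1/2}$. Orthogonality and traces in this proof refer to that norm. Put
\[
\delta=(\eps/14)^2,\qquad L=\lceil\delta^{-2}\rceil,\qquad N=\lceil\delta^{-1}\log(2Lm/\eta)\rceil,
\]
and choose $C_\eps$ so that $B\geq LN$. Form $N$ disjoint groups of $L$ blocks, and let $G_1,\dots,G_N$ be the orthogonal projections onto their spans. These spans are contained in the range $\cS$ of $\pi_y$.

The operator $M=\EE G_1$ has trace at most $Lm$. Hence its spectral subspace $F$ for the interval $[1-\delta,1]$ has dimension at most $2Lm$. Apply Theorem~\ref{t:chernoff} to the compressions of $1-G_i$ to $F$. With probability at least $1-\eta$,
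\begin{equation}\label{e:F}
\dist_p(b,\cS)^2\leq\frac1N\sum_{i=1}^N\|(1-G_i)b\|_p^2\leq3\delta\|b\|_p^2,\qquad b\in F.
\end{equation}
Assume that this holds, and let $f\neq0$. By \eqref{e:pt} there is a rule $\Lambda$ with $\|f-\bar\Lambda\|^2+V_p(\Lambda)\leq\|f\|_p^2$. In particular, $\|\bar\Lambda\|_p\leq3\|f\|_p$. Averaging $U_\Lambda$ over the $L$ blocks of a group shows that
\[
\langle(1-M)\bar\Lambda,\bar\Lambda\rangle_p=\EE\|(1-G_1)\bar\Lambda\|_p^2\leq\|f\|_p^2/L.
\]
Since $1-M\geq\delta$ on $F^\perp$, the component of $\bar\Lambda$ in $F^\perp$ has $p$-norm at most $\sqrt\delta\|f\|_p$. Applying \eqref{e:F} to the component in $F$, we find $v\in\cS$ with
\[
\|\bar\Lambda-v\|_p\leq(\sqrt\delta+3\sqrt{3\delta})\|f\|_p\leq\frac\eps2\|f\|_p.
\]
Let $\gamma=\sup_{h\neq0}\|h-\pi_yh\|/\|h\|_p$, which is finite by \eqref{e:pt}. The decomposition $f=(f-\bar\Lambda)+(\bar\Lambda-v)+v$ gives $\|f-\pi_yf\|\leq(1+\gamma\eps/2)\|f\|_p$. Thus $\gamma\leq1+\gamma\eps/2$, and so $\gamma\leq1+\eps$.
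\end{proof}

\subsection{Clusters of Sample Points}\label{ss:clusters}
We now prepare the converse. Write $[f]_{m,k}=\|Tf\|$, where $T$ is a positive contraction on $\cH$, and put $v_x=TK_x$. For a finite set of indices $I$, let $\Pi_I$ be the orthogonal projection of $\cH$ onto $\Span\{v_{x_i}\}_{i\in I}$. Since $T\pi^n_xf$ lies in the range of $\Pi_{\NN_n}$,
\begin{equation}\label{e:reduce}
\|f-\pi^n_xf\|^2\geq\|Tf-T\pi^n_xf\|^2\geq\|Tf\|^2-\|\Pi_{\NN_n}Tf\|^2.
\end{equation}
So we have to show that any fixed vector is nearly orthogonal to the span of $v_{x_1},\dots,v_{x_n}$. The fixed point equation is used only through the next lemma.

\begin{lemma}\label{l:meanvar}
Let $j\leq k$, and let $\Phi\colon X^j\to\cH$ be bounded, measurable and symmetric, with $\Phi(x_1,\dots,x_j)\in\Span\{v_{x_i}\}_{i=1}^j$. Then $\|\bar\Phi\|^2\leq\EE\|U_\Phi-\bar\Phi\|^2$.
\end{lemma}

\begin{proof}
Write $\Phi=\sum_ic_iv_{x_i}$, using the coefficient vector of least Euclidean norm, and put $\Lambda=\sum_ic_iK_{x_i}$. Then $\Lambda$ is measurable and symmetric, and $T\Lambda=\Phi$. For $R>0$, the function $\Lambda^R=\Lambda\,\mathbf 1_{\{\|\Lambda\|\leq R\}}$ is a rule. With $q=\|T\cdot\|^2$, the equation $q=\Psi(q)$ gives $q(\EE\Lambda^R)\leq V_q(\Lambda^R)$. Let $R\to\infty$ and use dominated convergence.
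\end{proof}

Put $\tau=1/(8k)$. Two disjoint index sets $I,J$ are \emph{linked} if $\tr(\Pi_I\Pi_J)>\tau^2$, that is, if $\|\Pi_I\Pi_J\|_2>\tau$. Disjoint supersets of linked sets are linked. We define \emph{clusters} recursively: a singleton is a cluster, and the union of two disjoint linked clusters is a cluster. Whether $I$ is a cluster depends only on $x_I$, and symmetrically. We denote by $\chi_I$ the indicator of this event.

The definition refers to spans and not only to pairs of vectors. This is necessary because the difference of two nearly equal vectors can point in a new direction, which may be correlated with other such differences.

\begin{lemma}\label{l:comb}
\textup{(a)} If $I$ is a cluster and $\emptyset\neq R\subsetneq I$, then some cluster contained in $I\setminus R$ is linked to $R$.

\textup{(b)} The maximal clusters contained in a finite set $S$, called its \emph{components}, form a partition of $S$, and no two of them are linked. If $J$ is a component of $S$, then the components of $S\setminus J$ are the other components of $S$.
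\end{lemma}

\begin{proof}
(a) We use induction on $|I|$. Write $I=I'\cup I''$, with disjoint linked clusters $I'$ and $I''$. If $R$ equals one of them, take the other. Otherwise $R$ meets one of them in a nonempty proper subset, and we apply the induction hypothesis there.

(b) Start with the singletons of $S$, and merge linked parts until no two parts are linked. The final parts are clusters. Every cluster contained in $S$ lies in one of them: by induction its two halves do, and if they lay in different parts, these parts would be linked. So the final parts are the maximal clusters, and the last assertion follows.
\end{proof}

For $1\leq j\leq k$ put
\[
W_j=\EE[\chi_{\NN_j}\Pi_{\NN_j}],\qquad w_j=\|W_j\|.
\]
The numbers $w_j$ control the probability that clusters attach to a given set. These probabilities control the variance of a U-statistic built on larger clusters, and Lemma~\ref{l:meanvar} then bounds the next $w_j$. This induction is the main step of the proof.

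\begin{proposition}\label{p:count}
Suppose that $\rho:=2^{10}k^4n/m\leq1$. Then:
\begin{itemize}
\item[(i)] $w:=\sum_{j=1}^k\binom njw_j\leq4kn/m$.
\item[(ii)] The expected number of clusters in $\NN_n$ with at most $k$ elements is at most $2n$.
\item[(iii)] The probability that $\NN_n$ contains a cluster with more than $k$ elements is at most $n\rho^k$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $\beta=2k\tau^{-2}=2^7k^3$. Let $R$ and $J$ be disjoint, with $|R|\leq2k$ and $1\leq|J|\leq k$. For any value of $x_R$, Markov's inequality bounds the conditional probability that $J$ is a cluster linked to $R$ by
\begin{equation}\label{e:link}
\tau^{-2}\tr(\Pi_RW_{|J|})\leq\beta w_{|J|}.
\end{equation}
Let $h_0=1$ and, for $s\geq1$, let
\[
h_s=\sum_{(J_1,\dots,J_l)}\ \prod_{a=1}^l\beta w_{|J_a|},
\]
where the sum runs over the ordered partitions of $\NN_s$ into nonempty sets of at most $k$ elements.

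Say that $I$ \emph{grows from} a nonempty subset $R$ if $I\setminus R$ has an ordered partition into clusters $J_1,\dots,J_l$ of at most $k$ elements, such that each $J_a$ is linked to $R\cup J_1\cup\dots\cup J_{a-1}$. If $|I|\leq2k$, then \eqref{e:link} and successive conditioning give
\begin{equation}\label{e:grow}
\operatorname{Prob}(I\text{ grows from }R\mid x_R)\leq h_{|I\setminus R|}.
\end{equation}
By repeated use of Lemma~\ref{l:comb}(a), a cluster whose proper subclusters have at most $k$ elements grows from each of its nonempty subsets.

Fix $j\leq k$ and $g\in\cH$, and let $\Phi=\chi_{\NN_j}\Pi_{\NN_j}g$, so that $\bar\Phi=W_jg$. By the conditional Schwarz inequality and \eqref{e:grow}, for $1\leq r\leq j$,
\[
\EE\|\Phi_r\|^2\leq h_{j-r}\,\EE\|\Phi\|^2=h_{j-r}\langle W_jg,g\rangle.
\]
Lemma~\ref{l:meanvar} and \eqref{e:var} now give
\[
\|W_jg\|^2\leq\langle W_jg,g\rangle\sum_{r=1}^j\binom jr\Bigl(\frac km\Bigr)^rh_{j-r}.
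\]
Since $\langle W_jg,g\rangle\leq\|W_jg\|\,\|g\|$, we conclude that
\begin{equation}\label{e:rec}
w_j\leq\sum_{r=1}^j\binom jr\Bigl(\frac km\Bigr)^rh_{j-r}.
\end{equation}

We solve this recursion with generating functions. Let $z=m/(2^{10}k^4)$, so that $n=\rho z$, and put $\sigma_j=\sum_{b=1}^jw_bz^b/b!$ and $\sigma_0=0$. By \eqref{e:rec} and the definition of $h_s$,
\[
\sigma_j\leq(\emath^{kz/m}-1)\sum_{s=0}^{j-1}\frac{h_sz^s}{s!}
\leq\frac{2kz}m\sum_{l\geq0}(\beta\sigma_{j-1})^l.
\]
Since $4\beta kz/m=1/2$, induction gives $\sigma_j\leq4kz/m$ for all $j\leq k$. Consequently,
\begin{equation}\label{e:egf}
\sum_{s\geq0}\frac{h_sz^s}{s!}=\sum_{l\geq0}(\beta\sigma_k)^l\leq2.
\end{equation}
Assertion (i) follows from $w\leq\rho\sigma_k$.

By \eqref{e:grow}, the expected number of sets of $s+1\leq2k$ elements of $\NN_n$ that grow from their least element is at most
\[
\binom n{s+1}h_s\leq\frac{n\rho^s}{s+1}\cdot\frac{h_sz^s}{s!}.
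\]
Summing over $s<k$ and using \eqref{e:egf} gives (ii). Finally, if there are clusters with more than $k$ elements, take one of least cardinality. Its proper subclusters have at most $k$ elements, so it has at most $2k$ elements and grows from its least element. Summing over $k\leq s<2k$ gives (iii).
\end{proof}

\subsection{Lower Probability Error Bounds}
The spans of distinct components are nearly orthogonal in pairs. We must show that each of them is nearly orthogonal to the joint span of the preceding ones. Components are not independent, and we deal with this by a weighted version of the disjointness argument of P.~Erd\H os and P.~Tetali \cite{ET}.

Fix a total order $\prec$ on the subsets of $\NN_n$. For $S,J\subseteq\NN_n$, let $Q_{S,J}=\Pi_I$, where $I$ is the union of the components of $S$ that strictly precede $J$. For a nonrandom positive operator $D$ of finite rank, put
\[
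Y_J(S,D)=\tr\bigl(D(1-Q_{S,J})\Pi_J(1-Q_{S,J})\bigr)
\]
if $J$ is a component of $S$ and $|J|\leq k$, and $Y_J(S,D)=0$ otherwise. These variables are nonnegative and depend only on $x_S$. Let
\[
Z_l(S,D)=\sum_{J_1\prec\dots\prec J_l}\ \prod_{a=1}^lY_{J_a}(S,D).
\]

\begin{lemma}\label{l:peel}
With $w$ as in Proposition~\ref{p:count}, we have $\EE Z_l(S,D)\leq(w\tr D)^l$.
\end{lemma}

\begin{proof}
Fix nonempty sets $J_1\prec\dots\prec J_l$ in $S$ with at most $k$ elements each, and let $S'=S\setminus J_l$. Suppose that $J_l$ is a component of $S$. By Lemma~\ref{l:comb}(b), we then have $Y_{J_a}(S,D)=Y_{J_a}(S',D)$ for $a<l$, and $Q_{S,J_l}$ equals $Q:=Q_{S',J_l}$. So in all cases
\[
\prod_{a\leq l}Y_{J_a}(S,D)\leq\chi_{J_l}\tr\bigl(D(1-Q)\Pi_{J_l}(1-Q)\bigr)\prod_{a<l}Y_{J_a}(S',D).
\]
Neither $Q$ nor the last product depends on $x_{J_l}$. Integrating the remaining factors over $x_{J_l}$ gives at most $w_{|J_l|}\tr D$. By induction on $l$, the expectation of the left hand side is at most $\prod_a(w_{|J_a|}\tr D)$. It remains to sum over $J_1,\dots,J_l$.
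\end{proof}

\begin{theorem}[Converse Theorem]\label{t:lower}
For all $1\leq k\leq m$, $n\geq1$, $0<\eps\leq1$ and $f\in\cH$,
\[
P^n\bigl(\|f-\pi^n_xf\|<(1-\eps)[f]_{m,k}\bigr)\leq2n\Bigl(\frac{2^{10}k^4n}m\Bigr)^k+\frac{8kn}{\eps m}.
\]
\end{theorem}

\begin{proof}
We may assume that $\rho=2^{10}k^4n/m\leq1$. List the components of $\NN_n$ as $J_1\prec\dots\prec J_l$. Put $Q_a=\Pi_{J_1\cup\dots\cup J_{a-1}}$, so that $Q_1=0$ and $Q_{l+1}=\Pi_{\NN_n}$. Let $\Omega$ be the event that all components have at most $k$ elements and
\begin{equation}\label{e:good}
\tr(\Pi_{J_b}Q_a)\leq\tau,\qquad1\leq a\leq b\leq l.
\end{equation}

We first observe that if $\tr(\Pi_{J_c}Q_c)\leq\tau$, then
\begin{equation}\label{e:step}
Q_{c+1}-Q_c\leq2(1-Q_c)\Pi_{J_c}(1-Q_c).
\end{equation}
Indeed, the left hand side is the projection onto the range of $A=(1-Q_c)\Pi_{J_c}$. Since $A^*A\geq(1-\tau)\Pi_{J_c}$, the nonzero eigenvalues of $AA^*$ are at least $1/2$.

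Next we estimate the probability of $\Omega$. Suppose that all components have at most $k$ elements, but \eqref{e:good} fails. Choose a failing pair $a\leq b$ with $a$ least, and put $I=J_b$. For $c<a$, both $\tr(\Pi_{J_c}Q_c)$ and $\tr(\Pi_IQ_c)$ are at most $\tau$, and $I$ is not linked to $J_c$. Therefore
\[
y_c:=\|\Pi_I(1-Q_c)\Pi_{J_c}\|_2^2
\leq\bigl(\|\Pi_I\Pi_{J_c}\|_2+\|\Pi_IQ_c\|_2\|Q_c\Pi_{J_c}\|_2\bigr)^2\leq4\tau^2.
\]
On the other hand, \eqref{e:step} gives
\[
\tau<\tr(\Pi_IQ_a)\leq2\sum_{c<a}y_c.
\]
Thus the numbers $y_c/(4\tau^2)$ lie in $[0,1]$, and their sum $s$ exceeds $1/(8\tau)=k$. Their $k$-th elementary symmetric function is at least $s(s-1)\cdots(s-k+1)/k!\geq1$. By Lemma~\ref{l:comb}(b) we have $y_c=Y_{J_c}(\NN_n\setminus I,\Pi_I)$. Hence $I$ is a cluster with at most $k$ elements such that
\[
Z_k(\NN_n\setminus I,\Pi_I)\geq(4\tau^2)^k.
\]
Now fix a set $I$ with $|I|\leq k$ and condition on $x_I$. Since $\tr\Pi_I\leq k$, Lemma~\ref{l:peel} and Proposition~\ref{p:count}(i) bound the conditional probability of the last inequality by
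\[
\Bigl(\frac{kw}{4\tau^2}\Bigr)^k\leq\Bigl(\frac\rho{16}\Bigr)^k.
\]
Summing over $I$, and using parts (ii) and (iii) of that proposition, we get
\[
1-P^n(\Omega)\leq n\rho^k+2n(\rho/16)^k\leq2n\rho^k.
\]

Finally, let $g=Tf$, which we may assume to be nonzero, and let $D=\langle\cdot,g\rangle g$. On $\Omega$, summing \eqref{e:step} over $c$ gives $\|\Pi_{\NN_n}g\|^2\leq2Z_1(\NN_n,D)$. By Lemma~\ref{l:peel} and Markov's inequality, the probability that $\Omega$ occurs and $\|\Pi_{\NN_n}g\|^2>\eps\|g\|^2$ is at most $2w/\eps\leq8kn/(\eps m)$. On the rest of $\Omega$, \eqref{e:reduce} gives $\|f-\pi^n_xf\|^2\geq(1-\eps)[f]_{m,k}^2$, which is stronger than required.
\end{proof}

Unlike the direct theorem, the converse is stated for each $f$ separately. This is unavoidable, since $K_{x_1}$ is always recovered exactly. The two theorems still bound the worst-case error $\sup_{f\in F}\|f-\pi^n_xf\|$ over any set $F\subseteq\cH$ from both sides in terms of $\sup_{f\in F}[f]_{m,k}$. For the lower bound, apply Theorem~\ref{t:lower} to a function that nearly attains the latter supremum.

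\subsection{The Almost Certain Order of Convergence}
The \emph{order} of a nonincreasing sequence $a_n\geq0$ is
\[
\sup\{\alpha\geq0\mid a_n=O(n^{-\alpha})\}\in[0,\infty].
\]
Let $\alpha_k(f)$ be the order of the sequence $([f]_{m,k})_{m\geq k}$.

\begin{theorem}[Order of Convergence of Projections]\label{t:order}
For each $f\in\cH$, the order of $(\|f-\pi^n_xf\|)_n$ is almost certainly equal to $\alpha(f):=\sup_k\alpha_k(f)$, and
\[
\alpha_k(f)\leq\alpha(f)\leq\Bigl(1+\frac1k\Bigr)\alpha_k(f),\qquad k\geq1.
\]
In particular, $\alpha(f)>0$ if and only if $\alpha_1(f)>0$, and $\alpha(f)=\infty$ if and only if $\alpha_1(f)=\infty$.
\end{theorem}

\begin{proof}
Fix $k$. Put $m_-(n)=\lfloor cn/\log n\rfloor$ and $m_+(n)=\lceil n^{1+1/k}\log^2n\rceil$, where $c>0$ is a small absolute constant. We claim that almost certainly, for all large $n$,
\begin{equation}\label{e:as}
\tfrac12[f]_{m_+(n),k}\leq\|f-\pi^n_xf\|\leq2[f]_{m_-(n),k}.
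\end{equation}
The second inequality follows from Theorem~\ref{t:upper}, with $\eps=1$ and $\eta=n^{-2}$, and the Borel--Cantelli lemma. For the first, apply Theorem~\ref{t:lower} with $2^{l+1}$ points, $m=m_+(2^l)$ and $\eps=1/2$. The exceptional probabilities are $O_k(l^{-2})$, hence summable. For $2^l\leq n\leq2^{l+1}$, use the monotonicity of the error in $n$ and of the seminorm in $m$.

By \eqref{e:as} and monotonicity in $m$, the order of the error lies between $\alpha_k(f)$ and $(1+1/k)\alpha_k(f)$. Almost certainly this holds for all $k$, and we let $k\to\infty$.
\end{proof}

Inequality \eqref{e:as} gives the same conclusions for the stretched exponential order, in whose definition $n^{-\alpha}$ is replaced by $\exp(-n^\alpha)$.

\subsection{Simultaneous Approximation and Limited Independence}
Let $\med_n(f)$ be the least $\delta\geq0$ such that $P^n(\|f-\pi^n_xf\|\leq\delta)\geq1/2$.

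\begin{theorem}\label{t:sim}
For each $0<\eps\leq1$ there is $C$, depending only on $\eps$, with the following property. Let $n\geq1$ and $0<\eta<1$, and let $y$ be either
\begin{itemize}
\item[(i)] an $(m,k,B)$-design with $m\geq Ck^4n^{1+1/k}$ and $B\geq C\log(2m/\eta)$, or
\item[(ii)] an independent sample from $P$ of size at least $Cn\log(2n/\eta)$.
\end{itemize}
Then, with probability at least $1-\eta$,
\[
\|f-\pi_yf\|\leq(1+\eps)\med_n(f)\quad\text{for all }f\in\cH.
\]
\end{theorem}

\begin{proof}
In case (i), for $C$ large, the bound in Theorem~\ref{t:lower} with $\eps/3$ in place of $\eps$ is less than $1/2$. Hence
\begin{equation}\label{e:med}
(1-\eps/3)[f]_{m,k}\leq\med_n(f),\qquad f\in\cH.
\end{equation}
Now apply Theorem~\ref{t:upper} with $\eps/3$, and use $(1+\eps/3)/(1-\eps/3)\leq1+\eps$.

In case (ii), take $k=n$ and $m=Ln$, with $L=\lceil7/\eps\rceil$. Put $\Phi=\Pi_{\NN_n}g$ and $W=\EE\Pi_{\NN_n}$. The statistic $U_\Phi$ is the symmetrization of an average of $L$ independent copies of $\Phi$. So Lemma~\ref{l:meanvar} gives $\|Wg\|^2\leq\langle Wg,g\rangle/L$, whence $\|W\|\leq1/L$. Markov's inequality and \eqref{e:reduce} give \eqref{e:med} again, and we finish as before.
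\end{proof}

Designs as in (i) are easy to construct, and they do not depend on the kernel. Let $P$ be the Haar measure on $\TT^d=\RR^d/\ZZ^d$, and take as a block the points
\[
a_0+ia_1+\dots+i^{2k-1}a_{2k-1},\qquad1\leq i\leq m,
\]
with independent uniform $a_j\in\TT^d$. They are $2k$-wise independent, because a nonsingular integer Vandermonde matrix defines a surjective endomorphism of $(\TT^d)^{2k}$, which preserves Haar measure. The construction passes to any measurable image of Haar measure.

For fixed $\eps$ and $\eta$, the choice $k=1$ shows that $O(\log n)$ random arithmetic progressions of length $O(n^2)$ do as well as $n$ independent points, in the sense of Theorem~\ref{t:sim}. The choice $k=\lceil\log n\rceil$ gives $O(n\log^5n)$ points, generated by $O(\log^2n)$ random coefficients.

\section{Examples}\label{s:ex}

\subsection{Level one and translation invariant kernels}
For $k=1$ the iteration reduces to an iteration of scalar functions. Define
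\[
\widetilde\Psi_m(q)(f)=\inf_\lambda\Bigl\{\|f-L_{P,K}\lambda\|^2+\frac1m\int|\lambda(x)|^2q(K_x)\de P(x)\Bigr\},
\]
where $\int|\lambda(x)|^2K(x,x)\de P(x)<\infty$. This depends on $q$ only through the function $x\mapsto q(K_x)$. Let $R_m$ be the limit of the iterates of $\widetilde\Psi_m$, starting from $\|\cdot\|^2$. As in Proposition~\ref{p:fixed}, it is a fixed point and dominates every $q\leq\widetilde\Psi_m(q)$. We have
\begin{equation}\label{e:R}
R_{m+1}(f)\leq[f]_{m,1}^2\leq R_m(f).
\end{equation}
The second inequality follows from $\Psi\leq\widetilde\Psi_m$. For the first, let $q=R_{m+1}$ and $\Lambda(x)=\lambda(x)K_x$. The fixed point property gives $q(\bar\Lambda)\leq\EE q(\Lambda)/(m+1)$. Hence
\[
V_q(\Lambda)=\frac{\EE q(\Lambda)-q(\bar\Lambda)}m\geq\frac{\EE q(\Lambda)}{m+1},
\]
so $\Psi(q)\geq q$, and Proposition~\ref{p:fixed} applies.

Now let $P$ be the Haar measure on $\TT^d$, let $\phi_j(x)=\emath^{2\pi\mathrm i\,j\cdot x}$, and let
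\[
K(x,y)=\sum_{j\in\Gamma}\mu_j\phi_j(x)\overline{\phi_j(y)},
\]
where $\Gamma\subseteq\ZZ^d$ is infinite and the $\mu_j>0$ are summable. Write $f=\sum_jc_j\phi_j$, so that $\|f\|^2=\sum_j|c_j|^2/\mu_j$. If $q(K_x)$ is a constant $m\kappa>0$, minimizing over each Fourier coefficient of $\lambda$ gives
\begin{equation}\label{e:periodic}
\widetilde\Psi_m(q)(f)=\sum_{j\in\Gamma}\frac\kappa{\kappa+\mu_j}\,\frac{|c_j|^2}{\mu_j}.
\end{equation}
The iteration therefore acts on $\kappa$ by the increasing map $\kappa\mapsto\frac\kappa m\sum_j\mu_j/(\mu_j+\kappa)$. Starting from $\frac1m\sum_j\mu_j$, it decreases to the unique positive solution $\kappa_m$ of
\[
\sum_{j\in\Gamma}\frac{\mu_j}{\mu_j+\kappa_m}=m.
\]
Thus $R_m(f)$ is the sum in \eqref{e:periodic} with $\kappa=\kappa_m$. This expression is known as an approximation of the squared error for sub-Gaussian feature vectors \cite{DLLM}. By \eqref{e:R} and Theorem~\ref{t:order}, for every such kernel and every $f$, the true order lies between the order of $R_m(f)^{1/2}$ and twice that order.

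The iteration can change the bound substantially. Let $\Gamma=\ZZ$, $\mu_j=\emath^{-|j|}$ and $|c_j|^2/\mu_j=(1+|j|)^{-3}$. Then $\kappa_m\asymp\emath^{-m/2}$ and $R_m(f)\asymp m^{-2}$, whereas the infimum of the right hand side of \eqref{e:AG} is comparable to $(\log n)^{-2}$.

\subsection{An additive Sobolev kernel}
Level one can miss the order even for a simple translation invariant kernel. Write $e(t)=\emath^{2\pi\mathrm it}$ and $\mu_j=(1+|j|)^{-4}$. On $\TT^2$, with Haar measure, let
\[
K\bigl((s,t),(s',t')\bigr)=e(s-s')+\sum_{j\in\ZZ}\mu_j\,e(j(t-t')),\qquad f(s,t)=e(s).
\]
We show that
\[
\alpha_1(f)=2,\qquad\alpha_2(f)=\alpha(f)=5/2.
\]
The first equality follows from $\kappa_m\asymp m^{-4}$ and $R_m(f)=\kappa_m/(1+\kappa_m)$.

Write $K_{(s,t)}=\overline{e(s)}f+H_t$. For $x=(s,t)$ and $x'=(s',t')$, consider the two-point rule
\[
\Lambda(x,x')=\frac{e(s)-e(s')}{4\delta}\,\mathbf 1_{\{|t-t'|<\delta\}}\,(K_x-K_{x'}),
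\]
where $0<\delta<1/2$ and $|t-t'|$ is the distance on $\TT$. Its mean is $f$. Let $q=[\,\cdot\,]_{m,2}^2$ and $b=\sup_{|t-t'|<\delta}q(H_t-H_{t'})$. The fixed point equation and \eqref{e:var} give, with an absolute constant $C$,
\[
q(f)\leq V_q(\Lambda)\leq C\Bigl(\frac1m+\frac1{m^2\delta}\Bigr)\bigl(q(f)+b\bigr).
\]
For $\delta=4C/m^2$ and $m$ large, this implies $q(f)\leq b$. Since $q\leq R_m$,
\[
b\leq(2\pi\delta)^2\sum_jj^2\min(\kappa_m,\mu_j)=O(m^{-5}).
\]
Hence $\alpha_2(f)\geq5/2$.

It remains to show that $\alpha(f)\leq5/2$. Order the sample $(s_i,t_i)$ cyclically by $t_i$, with gaps $\Delta_i$. Let $h(t)$ be the piecewise cubic Hermite interpolant of the values $e(s_i)$, whose slope at each node is the difference quotient over the shorter adjacent gap. Then, with another constant $C$,
\[
\|h\|^2\leq C\Bigl(1+\sum_i\Delta_i^{-1}(\Delta_{i-1}^{-2}+\Delta_{i+1}^{-2})\Bigr).
\]
The gaps have the uniform Dirichlet distribution, so $\EE(\Delta_1^{-1}\Delta_2^{-2})^\theta=O(n^{3\theta})$ for $0<\theta<1/2$. Thus $\EE\|h\|^{2\theta}=O(n^{1+3\theta})$. It follows that, for each $\eps>0$, we have $\|h\|\leq n^{5/2+\eps}$ with probability tending to one. The function $f-h$ vanishes on the sample and $\langle f,f-h\rangle=1$. Therefore $\|f-\pi^n_xf\|\geq(1+\|h\|^2)^{-1/2}$, which proves the claim.

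\subsection{Optimality of the logarithm and of the exponent}
Let $X=\NN_m$, with uniform $P$ and $K(x,y)=\delta_{xy}$. The rule $\Lambda(x)=mf(x)K_x$ has mean $f$ and $\EE\|U_\Lambda-f\|^2=(1-1/m)\|f\|^2$. Hence $q_l\leq(1-1/m)^l\|\cdot\|^2$, and $[f]_{m,k}=0$ for all $f$ and all $k\leq m$. But the constant function is recovered only when every point has been drawn, which takes $(1+o(1))m\log m$ draws. So the logarithm in Theorem~\ref{t:upper} is necessary. Since $\med_m(K_x)=0$ for every $x$, it is also necessary in Theorem~\ref{t:sim}(ii).

\begin{proposition}
For each $k\geq1$ there are a countable probability space, a kernel on it and a function $f\in\cH$ such that $\alpha_k(f)=1$ and $\alpha(f)=1+1/k$. Thus the exponent $1+1/k$ in \eqref{e:low} cannot be decreased.
\end{proposition}

\begin{proof}
Choose $a_0,\dots,a_k\in\RR^k$ with sum zero, any $k$ of which are linearly independent. Let $X$ be the disjoint union of the sets $X_l=\NN_{2^l}\times\{0,\dots,k\}$, $l\geq1$. Let $P$ be uniform on each $X_l$, with $P(X_l)=1/(l(l+1))$.

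For $x=(j,i)\in X_l$, let $a(x)\in(\RR^k)^{2^l}$ have $a_i$ in slot $j$ and zero in the other slots. Any $k$ distinct points of $X_l$ give linearly independent vectors $a(x)$. So there is $\gamma_l>0$ such that $|t|\leq\gamma_l\|a\|$ whenever $(a,t)$ is a linear combination of at most $k$ of the vectors $(a(x),1)$, $x\in X_l$. Define $\delta_l>0$ by $\delta_l^2\gamma_l^22^{lk}=1/8$, and put
\[
\cH=\bigoplus_{l\geq1}E_l,\qquad E_l=(\RR^k)^{2^l}\oplus\RR,\qquad K_x=(a(x),\delta_l)\in E_l\quad(x\in X_l).
\]
The vectors $K_x$ are total, so $\cH$ is an RKHS on $X$ with $h(x)=\langle h,K_x\rangle$. Let $u_l=(0,1)\in E_l$ and $f=\sum_l2^{-l}u_l$.

Let $\Lambda$ be a $k$-point rule and let $2^l\geq8m$. Denote the components of $\Lambda$ and $U_\Lambda$ in $E_l$ by $(\Lambda',\delta_l\Lambda'')$ and $U_l=(U',\delta_lU'')$. Each slot of $U'$ is nonzero with probability at most $m2^{-l}\leq1/8$, so the Schwarz inequality gives $\|\EE U'\|^2\leq\frac18\EE\|U'\|^2$. Keeping only the term $r=k$ in \eqref{e:hoeff}, we also get
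\[
|\EE U''|^2\leq\gamma_l^2\,\EE\|\Lambda'\|^2\leq\gamma_l^2m^k\,\EE\|U'\|^2.
\]
Thus $\|\EE U_l\|^2\leq\frac14\EE\|U_l\|^2$, that is, $\EE\|U_l-\EE U_l\|^2\geq3\|\EE U_l\|^2$. For the form $q(h)=\frac12\sum_{2^l\geq8m}\|h_l\|^2$ it follows that
\[
\|h-\bar\Lambda\|^2+V_q(\Lambda)\geq\sum_{2^l\geq8m}\bigl(\|h_l-\EE U_l\|^2+\|\EE U_l\|^2\bigr)\geq q(h).
\]
By Proposition~\ref{p:fixed}, $[f]_{m,k}^2\geq q(f)\geq\frac12(16m)^{-2}$. Hence $\alpha_k(f)\leq1$.

On the other hand, $u_l$ lies in the span of the sample once all $k+1$ points of some slot of $X_l$ have been drawn. Put
\[
\nu_l=l\,2^{-l/(k+1)},\qquad n_l=l(l+1)(k+1)2^l\nu_l.
\]
In a sample of Poisson size with mean $n_l$, the slots are completed independently, each with probability $(1-\emath^{-\nu_l})^{k+1}$. For large $l$, the probability that none is completed is at most $\exp(-(l/2)^{k+1})$. The size of this sample exceeds $2n_l$ with probability at most $1/n_l$. By the Borel--Cantelli lemma, almost certainly the first $\lceil2n_l\rceil=O_k(l^32^{lk/(k+1)})$ points recover $u_l$, for all large $l$. The remaining $u_l$ are recovered eventually. Hence $\alpha(f)\geq1+1/k$, and Theorem~\ref{t:order} forces equality in both estimates.

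A smaller exponent in \eqref{e:low} would give a smaller factor than $1+1/k$ in Theorem~\ref{t:order}, which this example excludes.
\end{proof}

\section{Conclusions}

The mean square calculation behind \eqref{e:AG}, once it is extended to U-statistics and applied to its own residual, determines the polynomial order of approximation of each function in a separable RKHS with a measurable kernel. The direct theorem uses the fact that the residual contracts in the fixed point seminorm. The converse uses the fact that, in the same seminorm, the squared mean of an admissible U-statistic never exceeds its variance. For $m$ sufficiently large compared with $n$, this forces the sample to split, with high probability, into nearly orthogonal clusters of at most $k$ points.

Two questions remain open. We do not know whether the factor $k^4$ in \eqref{e:low} can be replaced by an absolute constant. If it can, rules of logarithmic order would locate the required sample size up to the unavoidable single logarithm. It would also be useful to have verifiable conditions on $K$ and $P$ under which $\alpha(f)=\alpha_1(f)$ for all $f$. The additive kernel above shows that translation invariance is not such a condition.

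\end{document}
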